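# When to Squeeze a Cohort: Sampling Correlations and the Need for Multiple Rounds in Cross-Device Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-device federated learning methods usually dismiss a cohort of clients after one communication round. Yi et al. (2024) found experimentally that keeping it for several rounds can lower the total number of rounds. We ask whether this gain is intrinsic, and show that the answer depends on the correlations of the client sampling. For every negatively correlated sampling, including uniform and stratified sampling, we give a method with stateless clients and **one** round per cohort that needs $O(\sqrt\kappa\log(1/\varepsilon)+\sigma^2/(\mu^2\varepsilon))$ rounds. Here $\kappa$ is the condition number, $\mu$ is the strong convexity constant, and $\sigma^2$ is the variance of the cohort gradient at the optimum. Under stratified sampling, no number of rounds per cohort improves this worst-case bound by more than the logarithm. Block sampling behaves differently. There, $K$ rounds per cohort force $\Omega(\kappa/K)$ rounds in total, even with $\sigma=0$, unlimited local computation and exponentially long messages. Keeping the cohort then gives a quadratic speedup, up to a logarithm, over every single-round method.

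## 1 Introduction

In cross-device federated learning (FL), a server coordinates a very large population of clients to solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).$$

The server works with one sampled cohort at a time. A client may never be sampled twice, so it cannot be expected to keep state.

Yi et al. (2024) proposed to spend $K>1$ rounds on each of $T$ cohorts, at a total cost of $TK$ rounds. Their method, SPPM-AS, uses these rounds to evaluate the proximal operator of the cohort objective. Their theory bounds $T$, and their experiments show a smaller $TK$ than that of FedAvg. This leaves the central question open: do the extra rounds achieve something that a better single-round method could not?

We answer this question for smooth, strongly convex problems. Table 1 compares our upper bound with earlier ones.

**Table 1.** Total rounds, up to logarithmic factors. Here $N_\varepsilon=\sigma^2/(\mu^2\varepsilon)$ and $\tau$ is the cohort size.

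| Method | Sampling | $K=1$ | Total rounds |
|---|---|---|---|
| SGD (Gower et al., 2019) | arbitrary | yes | $\kappa+N_\varepsilon$ |
| Accelerated minibatch SGD (Woodworth & Srebro, 2021) | i.i.d. | yes | $\sqrt\kappa+\kappa/\tau+N_\varepsilon$ |
| 5GCS, stateful clients (Grudzień et al., 2023) | uniform | yes | $n/\tau+\sqrt{\kappa n/\tau}$ |
| SPPM-AS with an accelerated inner solver | arbitrary | no | $\sqrt\kappa+\sqrt{\kappa N_\varepsilon}+N_\varepsilon$ |
| **SPPM-1R (Theorem 1)** | negatively correlated | **yes** | $\sqrt\kappa+N_\varepsilon$ |

Our *contributions* are as follows.

- We introduce SPPM-1R, which uses one round per cohort. For every negatively correlated sampling, it matches the contraction rate and the neighborhood of exact SPPM-AS up to constants, for all stepsizes up to order $1/(\mu\sqrt\kappa)$.
- We prove that block sampling requires $TK^2=\Omega(\kappa)$. The bound is information-theoretic and makes no linear-span or oracle assumption.
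- We prove that SPPM-1R is optimal for stratified sampling, up to its logarithmic factor, among protocols with any number of rounds per cohort. Thus, for the sampling that Yi et al. recommend, multiple rounds give essentially no worst-case gain in $TK$.

## 2 Method

We write $[n]=\{1,\dots,n\}$ and denote the minimizer of $f$ by $x_\star$.

**Assumption 1.** Each $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth, with known constants $0<\mu_i\le L_i$.

Smoothness is not needed to bound the number of exact proximal steps. Theorem 3 shows that without it there is no dimension-free bound on the number of rounds.

### 2.1 Sampling Distribution

Cohorts are independent copies of a nonempty random set $S\subseteq[n]$. Let $p_i=\Pr(i\in S)>0$ and $p_{ik}=\Pr(i,k\in S)$. Put

$$\phi_i=\frac{f_i}{np_i},\qquad m_i=\frac{\mu_i}{np_i},\qquad \ell_i=\frac{L_i}{np_i},\qquad G_i=\nabla\phi_i(x_\star).$$

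The cohort objective $f_S=\sum_{i\in S}\phi_i$ has mean $f$, so $\sum_ip_iG_i=0$. With $C$ ranging over cohorts of positive probability, define

$$\mu=\min_C\sum_{i\in C}m_i,\qquad L=\max_C\sum_{i\in C}\ell_i,\qquad \kappa=\frac L\mu,\qquad \sigma^2=\mathbb E\|\nabla f_S(x_\star)\|^2 .$$

The constants $\mu$ and $\sigma^2$ are exactly $\mu_{\rm AS}$ and $\sigma^2_{\star,\rm AS}$ of Yi et al. We also put $\zeta^2=\sum_ip_i\|G_i\|^2$. This measure of client heterogeneity can be arbitrarily large when $\sigma=0$.

**Assumption 2 (Negative correlation).** We have $p_{ik}\le p_ip_k$ for all $i\ne k$, and $\mathbb E[\,|S|\mid i\in S]\ge\mathbb E|S|$ for all $i$.

The second condition is automatic when the cohort size is fixed.

For families $u=(u_i)_{i\in[n]}$ of vectors, let $\langle u,v\rangle_p=\sum_ip_i\langle u_i,v_i\rangle$, with norm $\|\cdot\|_p$. A single vector is identified with a constant family. Define

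$$R_{ii}=1,\qquad R_{ik}=1-\frac{p_{ik}}{p_ip_k}\quad(i\ne k),\qquad (Qu)_i=\sum_kp_kR_{ik}u_k .$$

### 2.2 Core Algorithm

The exact SPPM-AS step $x^+=\operatorname{prox}_{\gamma f_S}(x)$ satisfies, for every $i\in S$,

$$x^+=\operatorname{prox}_{\gamma\phi_i}\Big(x-\gamma\sum_{k\in S\setminus\{i\}}\nabla\phi_k(x^+)\Big).$$

A client could therefore take this step alone if it knew the total gradient of its partners. Extra rounds serve to discover that quantity. We instead predict it from earlier cohorts, guided by the identity

$$\mathbb E\Big[\sum_{k\in S\setminus\{i\}}u_k\,\Big|\,i\in S\Big]=\sum_kp_ku_k-(Qu)_i .$$

The server tracks $Qu$ and combines it with a client-specific momentum. Let

$$\alpha_i(\gamma)=\gamma\mu(1+\gamma\ell_i),\qquad \lambda_i(\gamma)=\gamma(1+\alpha_i(\gamma)).$$

**Algorithm 1: One-Round Stochastic Proximal Point Method (SPPM-1R)**

The server initializes $x=x_0$, $z_i=x_0$ and $h_i=0$. In round $t=0,1,\dots$, with $\gamma=\gamma_t$ and $\alpha_i=\alpha_i(\gamma)$:

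1. Define $q_i=(z_i+\alpha_ix)/(1+\alpha_i)$. Sample $S$ and send $q_i$ to each $i\in S$.
2. Client $i\in S$ returns $y_i=\operatorname{prox}_{\gamma\phi_i}(q_i)$. Put $u_i=(q_i-y_i)/\gamma$.
3. Obtain $x^+$ from the linear equation
$$x^+=x-\frac\gamma4\sum_{i\in S}\big(u_i+m_i(x^+-y_i)\big).$$
4. For all $i\in[n]$, set
$$\hat h_i=(Qh)_i+\sum_{k\in S}R_{ik}(u_k-h_k),\qquad h_i^+=\frac{3h_i+\hat h_i}4,\qquad z_i^+=q_i+\alpha_i(x^+-x+\gamma\hat h_i).$$
5. Update $x\leftarrow x_{t+1}:=x^+$, $\ h_i\leftarrow h_i^+$, and $z_i\leftarrow z_i^+-(\lambda_i(\gamma_t)-\lambda_i(\gamma_{t+1}))h_i^+$.

Each sampled client receives one vector, solves a FedProx-type local problem, and returns one vector.

**Theorem 1 (Convergence of SPPM-1R).** *Let Assumptions 1 and 2 hold. Suppose that*

$$0<\gamma_0\le\frac1{20\sqrt{\mu L}},\qquad 0\le\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\le\frac\mu{1000}.$$

*Let $\mathcal E_0=2\kappa\|x_0-x_\star\|^2+\zeta^2/\mu^2$. Then for all $T\ge0$,*

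$$\mathbb E\|x_T-x_\star\|^2\le\mathcal E_0\prod_{t<T}\Big(1+\frac{\gamma_t\mu}8\Big)^{-1}+\frac{2\gamma_T\sigma^2}\mu .$$

**Theorem interpretation.** With a constant stepsize, the bound for exact SPPM-AS contracts by $(1+\gamma\mu)^{-2}$ per cohort and has neighborhood $\gamma\sigma^2/(\gamma\mu^2+2\mu)$. Theorem 1 recovers both up to constants, although the cohort's proximal point is never computed. Client heterogeneity $\zeta$ affects only the decaying term.

**Interpolation regime.** If $\sigma=0$, the method converges linearly at the accelerated rate. The individual clients need not share a minimizer, and no client has to be sampled twice.

**Communication complexity.** For even $T$, take $\gamma_t^{-1}=20\sqrt{\mu L}+\frac\mu{1000}\max\{0,t-T/2\}$. Keeping the first $T/2$ factors of the product and using $\gamma_T\le2000/(\mu T)$ gives

$$\mathbb E\|x_T-x_\star\|^2\le\mathcal E_0\,e^{-T/(400\sqrt\kappa)}+\frac{4000\,\sigma^2}{\mu^2T}.$$

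Hence the total number of rounds needed for accuracy $\varepsilon\le\mathcal E_0/2$ is

$$O\Big(\sqrt\kappa\,\log\frac{\mathcal E_0}\varepsilon+\frac{\sigma^2}{\mu^2\varepsilon}\Big).\tag{1}$$

### 2.3 Sampling Examples

**Stratified sampling.** One client is drawn uniformly and independently from each of $b$ strata. Assumption 2 holds, and $R_{ik}$ is the indicator that $i$ and $k$ share a stratum. If a common smoothness bound is used within each stratum, its clients share the same $(z_i,h_i)$. Then $\hat h_i$ is simply the vector $u_k$ of the sampled representative. The server stores $2b+1$ vectors, whatever the value of $n$.

**Nice sampling.** A uniform subset of size $\tau$ satisfies Assumption 2. For $\tau\le n/2$, one may also use the constant kernel $R_{ik}=1/\tau$, at the price of doubling $\sigma^2$ (Appendix B.2). With a common smoothness bound, the server then stores three vectors.

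**Other negatively correlated samplings.** Assumption 2 holds for full sampling and for nonuniform sampling of one client. It also holds for determinantal sampling with a projection kernel $\Pi$, where $p_{ik}=p_ip_k-\Pi_{ik}^2$. In general the server stores up to $2n+1$ vectors.

**Block sampling.** The population is partitioned, and one whole block is drawn. Members of a block are positively correlated. The next section shows that (1) is then unattainable with $K=1$.

## 3 Lower Bounds

A *$(T,K,s)$-protocol* samples $T$ independent cohorts and runs $K$ rounds with each. In a round, the server sends an arbitrary message to each member of the cohort. The members reply simultaneously, with $s$ bits each. A reply may be any measurable function of the client's objective, its past messages and shared randomness. Finally, the server outputs $\hat x$. Computation and memory are unlimited.

Some limit on $s$ is necessary, since a client could otherwise upload its whole function. Our bounds allow $s$ to be exponential in $d/\kappa^{3/2}$. They therefore cover gradient methods and Algorithm 1 with finely rounded replies.

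Below, $c_0=10^{-6}$ and $C_0$ is a sufficiently large absolute constant.

### 3.1 Block Sampling Requires Multiple Rounds

**Theorem 2.** *Let $S$ be a uniformly chosen block from a partition of $[n]$ into pairs. Let $T,K,s\ge1$ satisfy*

$$TK^2\le c_0\kappa,\qquad n\ge200\,T(T-1),\qquad d\ge C_0\kappa^{3/2}\log(sn\kappa).$$

*For every $(T,K,s)$-protocol there are $1$-strongly convex, $\kappa$-smooth functions $f_1,\dots,f_n$ with $\sigma=0$, $\|x_\star\|^2\le2$ and $\|\nabla f_i(x_\star)\|\le2\kappa$ for all $i$, such that*

$$\Pr\big(\|\hat x-x_\star\|^2\ge\tfrac12\big)\ge0.9 .$$

**A quadratic separation.** When $\sigma=0$, every cohort objective is minimized at $x_\star$. Accelerated gradient descent on a single cohort thus reaches any fixed accuracy on this class in $O(\sqrt\kappa\log\kappa)$ rounds. Every single-round method needs $\Omega(\kappa)$ rounds. More generally, Theorem 2 forces $TK>c_0\kappa/K$, so a total cost of $\widetilde O(\sqrt\kappa)$ requires $K=\widetilde\Omega(\sqrt\kappa)$.

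### 3.2 One Round Is Near-Optimal under Stratified Sampling

**Theorem 3.** *Consider stratified sampling with an even number $b$ of equal strata.*

*(a) Let $c_0\kappa\ge1$ and $d\ge C_0\kappa^{3/2}\log(sn\kappa)$. The conclusion of Theorem 2 holds for every protocol with $s$-bit replies and at most $\sqrt{c_0\kappa}$ rounds in total, however these are divided among cohorts.*

*(b) Let $\mu,\bar\sigma>0$ and $n\ge640\,Tb$. For every protocol that uses $T$ cohorts there is an instance with $L=\mu$, $\sigma\le\bar\sigma$ and $\|x_\star\|^2\le\bar\sigma^2/(\mu^2T)$ on which*

$$\mathbb E\|\hat x-x_\star\|^2\ge\frac{\bar\sigma^2}{256\,\mu^2T}.$$

Both terms of (1) are therefore necessary in the worst case, apart from the logarithm.

## 4 Conclusion

The worst-case value of keeping a cohort depends on how it was sampled. Under negative correlation, earlier cohorts predict a client's partners well enough for one round to give the accelerated rate. Under block sampling, acceleration requires repeated interaction with the same clients.

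These results concern the total number of rounds on smooth, strongly convex problems, and Algorithm 1 assumes exact local proximal steps. They do not exclude gains on particular datasets, or in hierarchical systems where a new cohort costs more than a further round. We have not optimized the constants or run experiments. A classification of the samplings that lie between negative correlation and block sampling remains open.

## Appendix A: Related Work

### A.1 Cross-Device Federated Learning

Point-SAGA (Defazio, 2016) and 5GCS (Grudzień et al., 2023) obtain acceleration from proximal steps and one control variate per client. Their complexity grows with $n$. Server-side control variates, including ones shared by a cluster, appear in FedVARP (Jhunjhunwala et al., 2022). The inequality $p_{ik}\le p_ip_k$ is the Sen–Yates–Grundy condition of survey sampling (Yates & Grundy, 1953).

### A.2 Stochastic Proximal Point Methods

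Distributed solution of minibatch proximal subproblems was studied by Wang et al. (2017). The arbitrary-sampling analysis appears in Richtárik et al. (2024) and Yi et al. (2024). Novoselov et al. (2026) accelerate local Moreau envelopes when all sample losses share a minimizer, which we do not assume. Our analysis borrows the primal-dual template of Chambolle and Pock (2011) and the view of momentum as a dual Bregman step (Lan & Zhou, 2018). The new ingredient is the operator $Q$. It produces a negative term in the potential that is proportional to the exact sampling variance.

### A.3 Lower Bounds

Arjevani and Shamir (2015) split a chain between two machines to obtain $\sqrt\kappa$-type round lower bounds under a structural restriction on the algorithm. Wang (2026) treats zero-respecting methods with bounded cohorts. Assran and Rabbat (2020) show that Nesterov's method can diverge when the function is resampled at each step. Our construction uses the alternating chain of Arjevani and Shamir. Its analysis draws on pointer chasing (Nisan & Wigderson, 1993) and on the entropy argument for set disjointness (Razborov, 1992).

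## Appendix B: Missing Proofs

### B.1 Facts Used in the Proofs

**Fact 1** (Nesterov, 2004, Theorem 2.1.5). If $\psi$ is convex and $k$-smooth, then

$$\frac1{2k}\|\nabla\psi(a)-\nabla\psi(b)\|^2\le\psi(a)-\psi(b)-\langle\nabla\psi(b),a-b\rangle\le\frac k2\|a-b\|^2 .$$

If also $\psi\ge0$, it follows that $\|\nabla\psi\|^2\le2k\psi$ and $\psi(a)\le2\psi(b)+k\|a-b\|^2$.

**Fact 2** (Moreau envelope). For a finite convex $\psi$, the function $z\mapsto\min_y\{\psi(y)+\|z-y\|^2/(2\lambda)\}$ is convex and $1/\lambda$-smooth, with gradient $(z-\operatorname{prox}_{\lambda\psi}(z))/\lambda$. If $\psi$ is $\ell$-smooth, the envelope is $\ell/(1+\lambda\ell)$-smooth, because its conjugate is $\psi^*+\frac\lambda2\|\cdot\|^2$.

**Fact 3** (Gaussian integral). For $0\le\eta<1$, the density of $\mathcal N(b,(1+\eta)I_d)$ with respect to $\nu=\mathcal N(0,I_d)$ has second moment $(1-\eta^2)^{-d/2}e^{\|b\|^2/(1-\eta)}$ under $\nu$.

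### B.2 Proof of Theorem 1

**The kernel.** Let $V(u)=\langle u,(I-Q)u\rangle_p$. The proof uses only two properties of $R$:

- (R1) $R$ is symmetric, $0\le R_{ik}\le1$, and $\sum_kp_kR_{ik}\le1$.
- (R2) $\mathbb E\|\sum_{i\in S}u_i-\sum_ip_iu_i\|^2\le V(u)$ for every fixed family $u$.

Property (R1) follows from Assumption 2, since $\sum_kp_kR_{ik}=1+\mathbb E|S|-\mathbb E[\,|S|\mid i\in S]$. Property (R2) holds with equality, because both sides equal

$$\sum_i(p_i-p_i^2)\|u_i\|^2+\sum_{i\ne k}(p_{ik}-p_ip_k)\langle u_i,u_k\rangle .$$

In particular, $V(G)=\sigma^2$. For nice sampling with $\tau<n$, the constant kernel $1/\tau$ also satisfies both properties, and $V$ is then $(n-1)/(n-\tau)$ times the left side of (R2).

By (R1) and the Schur test, $Q$ is self-adjoint with norm at most $1$ for $\|\cdot\|_p$. Therefore

$$0\le V(u)\le2\|u\|_p^2,\qquad \|(I-Q)u\|_p^2\le2V(u).\tag{2}$$

**The potential.** Fix $\gamma\le1/(20\sqrt{\mu L})$. Put $\rho=\gamma\mu/4$ and $k_i=\ell_i/(1+\gamma\ell_i)$, so that $k_i\alpha_i=\gamma\mu\ell_i$. Since $\ell_i\le L$ and $\sum_ip_i\ell_i\le L$,

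$$\rho\le\frac1{80},\qquad \alpha_i\le0.06,\qquad \max_ik_i\alpha_i\le\frac1{400\gamma},\qquad \sum_ip_ik_i\alpha_i\le\frac1{400\gamma}.\tag{3}$$

Define

$$B_i(y)=\phi_i(y)-\phi_i(x_\star)-\langle G_i,y-x_\star\rangle,\qquad D_i(z)=\min_y\Big\{B_i(y)+\frac{\|z-\lambda_iG_i-y\|^2}{2\lambda_i}\Big\}.$$

By Fact 2, $D_i$ is nonnegative, convex and $k_i$-smooth. Every $z$ has a unique representation $z=y+\lambda_iw$ with $w=\nabla\phi_i(y)$, and then

$$D_i(z)=B_i(y)+\frac{\lambda_i}2\|w-G_i\|^2,\qquad \nabla D_i(z)=w-G_i.\tag{4}$$

For a state $(x,z,h)$, put $w_i=G_i+\nabla D_i(z_i)$. The potential is $\Psi=P+\mathcal D+W$, where

$$P=\frac2\gamma\|x-x_\star\|^2,\qquad \mathcal D=\sum_i\frac{p_i}{\alpha_i}D_i(z_i),\qquad W=\frac\gamma4\|h-w\|_p^2 .$$

A superscript $+$ denotes evaluation at $(x^+,z^+,h^+)$ with the same $\gamma$.

**Lemma 4 (One round).** *Conditionally on the current state,*

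$$\mathbb E\Big[(1+\rho)(P^++\mathcal D^+)+\frac{65}{64}W^+\Big]\le\Psi+\frac\gamma2V(G).$$

*Proof.* Define $y_i$ and $u_i=\nabla\phi_i(y_i)$ by step 2 for all $i\in[n]$. These vectors do not depend on $S$. Let $M_i=\langle u_i-G_i,y_i-x_\star\rangle$. Convexity, Fact 1 and strong convexity give

$$B_i(y_i)\le M_i,\qquad \|u_i-G_i\|^2\le\ell_iM_i,\qquad m_i\|y_i-x_\star\|^2\le M_i.\tag{5}$$

We use the deterministic quantities

$$M=\sum_ip_iM_i,\qquad H=\|h-u\|_p^2,\qquad Y=\|u-w\|_p^2,$$

and the random quantities

$$Z=\|x^+-x\|^2,\qquad \Delta_i=x^+-x+\gamma(\hat h_i-u_i),\qquad X=\sum_ip_ik_i\alpha_i\|\Delta_i\|^2 .$$

*Step 1: the estimator.* We have $\mathbb E\hat h=Qu$. For each $i$, apply (R2) and (2) to the family $(R_{ik}(u_k-h_k))_k$. By (R1),

$$\mathbb E\|\hat h-Qu\|_p^2\le2\sum_kp_k\|u_k-h_k\|^2\sum_ip_iR_{ik}^2\le2H.\tag{6}$$

Hence $\mathbb E\|\hat h-u\|_p^2\le2V(u)+2H$, and (3) gives

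$$\mathbb EX\le\frac{\mathbb EZ}{200\gamma}+\frac\gamma{100}\big(V(u)+H\big).\tag{7}$$

*Step 2: the model.* Let $\xi=\sum_{i\in S}u_i-\sum_ip_iu_i$. The update of $x$ and the identity $\sum_ip_iG_i=0$ give

$$P^+-P=-\langle u-G,x^+-x_\star\rangle_p-\langle\xi,x^+-x_\star\rangle-\sum_{i\in S}m_i\langle x^+-y_i,x^+-x_\star\rangle-\frac{2Z}\gamma .$$

By (5), the third term on the right is at most

$$\sum_{i\in S}\frac{m_i}2\big(\|y_i-x_\star\|^2-\|x^+-x_\star\|^2\big)\le\frac12\sum_{i\in S}M_i-\rho P^+ .$$

Also $\mathbb E\langle\xi,x-x_\star\rangle=0$ and $-\langle\xi,x^+-x\rangle\le\frac\gamma4\|\xi\|^2+Z/\gamma$. Using (R2), we obtain

$$(1+\rho)\mathbb EP^+-P\le-\mathbb E\langle u-G,x^+-x_\star\rangle_p+\frac M2+\frac\gamma4V(u)-\frac{\mathbb EZ}\gamma.\tag{8}$$

*Step 3: the vectors $z_i$.* Let $\tilde z_i=y_i+\lambda_iu_i=q_i+\alpha_i\gamma u_i$. The updates and (4) imply

$$\tilde z_i-z_i=\alpha_i(x-y_i),\qquad z_i^+-\tilde z_i=\alpha_i\Delta_i,\qquad \nabla D_i(\tilde z_i)=u_i-G_i .$$

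Apply Fact 1 at $\tilde z_i$, using the lower bound for $D_i(z_i)$ and the upper bound for $D_i(z_i^+)$:

$$\frac{D_i(z_i^+)-D_i(z_i)}{\alpha_i}\le\langle u_i-G_i,\,x^+-y_i+\gamma(\hat h_i-u_i)\rangle+\frac{k_i\alpha_i}2\|\Delta_i\|^2-\frac{\|u_i-w_i\|^2}{2k_i\alpha_i}.$$

The term that pays for the sampling noise in (8) is

$$\mathbb E\langle u-G,\hat h-u\rangle_p=-\langle u-G,(I-Q)u\rangle_p=\frac{V(G)-V(u)-V(u-G)}2\le\frac{V(G)-V(u)}2 .$$

Next, (4), (5) and $\lambda_i\le2\gamma$ give $D_i(\tilde z_i)\le(1+\gamma\ell_i)M_i$. By Fact 1, $D_i(z_i^+)\le2D_i(\tilde z_i)+k_i\alpha_i^2\|\Delta_i\|^2$. Since $\rho/\alpha_i=1/(4(1+\gamma\ell_i))$, this yields $\rho\mathcal D^+\le M/2+\rho X$. Combining these estimates and using (3),

$$\begin{aligned}(1+\rho)\mathbb E\mathcal D^+-\mathcal D\le{}&\mathbb E\langle u-G,x^+-x_\star\rangle_p-\frac M2+\frac\gamma2\big(V(G)-V(u)\big)\\&+\Big(\frac12+\rho\Big)\mathbb EX-200\gamma Y.\end{aligned}\tag{9}$$

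*Step 4: the vectors $h_i$.* Write

$$h^+-u=\tfrac34(h-u)+\tfrac14(Qu-u)+\tfrac14(\hat h-Qu).$$

The last term has mean zero. Convexity of the squared norm, (2) and (6) give $\mathbb E\|h^+-u\|_p^2\le\frac78H+\frac12V(u)$. Smoothness of $D_i$ and (3) give $\|w^+-u\|_p^2\le X/(400\gamma)$. By Young's inequality,

$$\|h^+-w^+\|_p^2\le\frac{33}{32}\|h^+-u\|_p^2+\frac{33X}{400\gamma},\qquad \|h-w\|_p^2\ge\frac{32}{33}H-32Y .$$

Since $\frac{65}{64}\cdot\frac{33}{32}\cdot\frac78-\frac{32}{33}<-\frac1{20}$, we get

$$\frac{65}{64}\mathbb EW^+-W\le-\frac\gamma{80}H+\frac\gamma7V(u)+\frac{\mathbb EX}{40}+8\gamma Y.\tag{10}$$

*Step 5: summation.* Add (8), (9) and (10). The inner products and the terms in $M$ cancel. The coefficient of $\mathbb EX$ is below $1$, so we may bound that term by the right side of (7). The total is at most

$$\frac\gamma2V(G)+\gamma\Big(-\frac12+\frac14+\frac17+\frac1{100}\Big)V(u)+\gamma\Big(\frac1{100}-\frac1{80}\Big)H-\frac{199\,\mathbb EZ}{200\gamma}-192\gamma Y .$$

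Every term after the first is nonpositive. ∎

**Lemma 5 (Changing the stepsize).** *Let $r=\gamma/\gamma'\in[1,1+\gamma\mu/1000]$, and let primes denote quantities with stepsize $\gamma'$. Given a state $(x,z,h)$, let $\Psi'$ be the potential of $(x,z',h)$, where $z_i'=z_i-(\lambda_i-\lambda_i')h_i$. Then*

$$(1+\rho/2)\Psi'\le(1+\rho)(P+\mathcal D)+\tfrac{65}{64}W .$$

*Proof.* We have $\alpha_i/\alpha_i'\le r^2$ and $\lambda_i/\lambda_i'\le r^3$. Thus $d_i:=\lambda_i-\lambda_i'$ lies in $[0,3(r-1)\lambda_i]$. Write $z_i=y+\lambda_iw_i$ as in (4). Then

$$z_i'=y+\lambda_i'w_i+d_i(w_i-h_i).\tag{11}$$

Use this $y$ in the definition of $D_i'$ and apply Cauchy–Schwarz:

$$D_i'(z_i')\le B_i(y)+\frac{\|\lambda_i'(w_i-G_i)+d_i(w_i-h_i)\|^2}{2\lambda_i'}\le D_i(z_i)+\frac{\lambda_id_i}{2\lambda_i'}\|w_i-h_i\|^2 .$$

Since $\lambda_i\le1.06\gamma$ and $\alpha_i'\ge\gamma\mu/r$,

$$\frac{\lambda_id_i}{2\lambda_i'\alpha_i'}\le\frac{1.59\,r^4(r-1)}\mu\le\frac\gamma{500}.$$

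Hence $\mathcal D'\le r^2\mathcal D+W/125$.

The map $\nabla D_i'$ is $1/\lambda_i'$-Lipschitz and equals $w_i-G_i$ at $y+\lambda_i'w_i$. By (11),

$$\|w_i'-h_i\|\le(1+d_i/\lambda_i')\|w_i-h_i\|\le r^3\|w_i-h_i\|.$$

Thus $W'\le r^5W$. Also $P'=rP$. Finally, $r-1\le\rho/250$ and $\rho\le1/80$ imply $(1+\rho/2)r^2\le1+\rho$ and $(1+\rho/2)(r^5+\frac1{125})\le\frac{65}{64}$. ∎

**Completing the proof.** Let $\Psi_t$ be the potential at the start of round $t$. Lemmas 4 and 5 give

$$(1+\gamma_t\mu/8)\,\mathbb E\Psi_{t+1}\le\mathbb E\Psi_t+\gamma_t\sigma^2/2 .$$

Equivalently, $(1+\gamma_t\mu/8)(\mathbb E\Psi_{t+1}-4\sigma^2/\mu)\le\mathbb E\Psi_t-4\sigma^2/\mu$. Unrolling,

$$\mathbb E\Psi_T\le\Psi_0\prod_{t<T}(1+\gamma_t\mu/8)^{-1}+\frac{4\sigma^2}\mu .$$

Since $\|x_T-x_\star\|^2\le\gamma_T\Psi_T/2$ and $\gamma_T\le\gamma_0$, it remains to show that $\gamma_0\Psi_0/2\le\mathcal E_0$.

Write $\gamma=\gamma_0$ and $r_0=\|x_0-x_\star\|$. Taking $y=x_0$ in the definition of $D_i(x_0)$ gives $\gamma\mathcal D_0\le\kappa r_0^2/2+\gamma\zeta^2/\mu$. Fact 1 and (3) give

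$$W_0\le\frac\gamma2\zeta^2+\frac\gamma2\|w-G\|_p^2\le\frac\gamma2\zeta^2+\frac{\mathcal D_0}{400}.$$

As $\gamma\mu\le1/20$, we conclude that $\gamma\Psi_0/2\le r_0^2+\gamma\mathcal D_0+\gamma^2\zeta^2/4\le\mathcal E_0$. ∎

### B.3 Proof of Theorem 2

Each block will hold a chain of vectors that sum to $x_\star$. The links alternate between the two clients, and every link after the first is hidden among exponentially many decoys. We show that $K$ rounds reveal essentially only the first $K$ links. These links carry a signal-to-noise ratio of $O(K^2/\kappa)$ about $x_\star$. Notation in this subsection is independent of Appendix B.2.

**Lemma 6 (Planting).** *Let $X_1,\dots,X_N$ be i.i.d. with law $\nu$, and let $Y$ be independent of them. Let $A$ be an event determined by $(X,Y)$ with $\Pr(A)\ge e^{-\Gamma}$. Define $h(e)$ so that $h(e)\Pr(A)$ is the probability of $A$ after a uniformly chosen $X_k$ is replaced by $e$. Then for $0<\delta<1$,*

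$$\nu\{h<1-\delta\}\le\frac{2\Gamma}{\delta^2N}.$$

*Proof.* The law of $X$ given $A$ has relative entropy at most $\Gamma$ with respect to $\nu^{\otimes N}$. Since the reference measure is a product, the relative entropies of the $N$ marginals sum to at most $\Gamma$. The function $h$ is the average of the marginal densities. By convexity, $\int(h\log h-h+1)\,d\nu\le\Gamma/N$. The integrand is nonnegative, and it is at least $\delta^2/2$ where $h<1-\delta$. ∎

**Step 1: a random instance.** Set

$$J=K+2,\qquad a=\frac1J,\qquad \omega^2=\frac\kappa{32J},\qquad \theta=\frac{a^2}{\omega^2}=\frac{32}{J\kappa},\qquad N=\lceil e^{\theta d/50}\rceil .$$

The hypotheses imply $\kappa\ge10^6$, $\omega\ge1$, $\theta\le1/200$, and

$$\theta d\ge C_0\log(sn\kappa),\qquad \frac{4TK}{\omega^2}\le\frac{384\,TK^2}\kappa\le\frac1{800}.\tag{12}$$

Draw $x_\star\sim\mathcal N(0,I/d)$. For each block, draw independent vectors $g_1,\dots,g_{J-1}\sim\mathcal N(0,I/d)$ and put $g_J=0$. Define $v_0=0$ and

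$$v_j=(1+(J-j)a)\,x_\star+\omega g_j,\qquad e_j=v_j-v_{j-1}\qquad(1\le j\le J).$$

Then

$$\sum_{j=1}^Je_j=x_\star,\qquad e_j=-ax_\star+\omega(g_j-g_{j-1})\quad(j\ge2).\tag{13}$$

Let $\omega_j^2=2\omega^2$ for $2\le j<J$, and let $\omega_J^2=\omega^2$. For each $j\ge2$, form a table $\mathcal T_j$ of $N$ independent samples from $\nu_j=\mathcal N(0,\omega_j^2I/d)$. Then *plant* $e_j$ by substituting it for a uniformly chosen entry. The remaining entries are the decoys.

The first client of the block owns the odd indices and receives $e_1$ and the odd tables. The second owns the even indices and receives the even tables. Client $c$ has the objective

$$f_c(x)=\frac12\|x\|^2+\min_y\Big\{\psi_c(y)+\frac\kappa4\|x-y\|^2\Big\},$$

where

$$\psi_c(y)=-2\langle e_1,y\rangle\,\mathbf 1[c\text{ owns }1]+2\sum_{j\ge2\text{ owned by }c}\max\Big\{0,\ \max_{e\in\mathcal T_j}\Big(-\langle e,y\rangle-\frac a2\Big)\Big\}.$$

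By Fact 2, $f_c$ is $1$-strongly convex and $\kappa$-smooth.

**Step 2: every block is minimized at $x_\star$.** Let $E_c$ be the sum of the vectors $e_j$ owned by $c$, and let $y_c=x_\star+4E_c/\kappa$. Call the instance *regular* if $\|x_\star\|^2\le2$ and the following hold for every client $c$:

- $\|y_c\|^2\le2$;
- $-\langle e_j,y_c\rangle>a/2$ for every owned $j\ge2$;
- $-\langle e,y_c\rangle<a/2$ for every decoy $e$ in its tables.

On a regular instance, $-2E_c\in\partial\psi_c(y_c)$. Hence $y_c$ attains the minimum that defines $f_c(x_\star)$, and

$$\nabla f_c(x_\star)=x_\star+\frac\kappa2(x_\star-y_c)=x_\star-2E_c .$$

This vector has norm at most $2\kappa$. By (13), the two gradients in each block sum to zero. So $x_\star$ minimizes $f$, and $\sigma=0$.

We now bound the probability of irregularity. In $E_c$, the coefficient of $x_\star$ has absolute value at most $2$, and each of $g_1,\dots,g_{J-1}$ appears once with coefficient $\pm\omega$. Therefore, for every owned $j\ge2$,

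$$\mathbb E\|y_c\|^2\le\Big(1+\frac8\kappa\Big)^2+\frac{16J\omega^2}{\kappa^2}\le1.1,\qquad \mathbb E[-\langle e_j,y_c\rangle]\ge a\Big(1-\frac8\kappa\Big)-\frac{8\omega^2}\kappa\ge0.7a .$$

The inner product is an average of $d$ i.i.d. products of two centered Gaussians, with standard deviations $O(\omega)$ and $O(1)$. By Bernstein's inequality, each condition on a planted vector fails with probability at most $2e^{-\Omega(\theta d)}$. The same bound holds for each norm condition.

A decoy is independent of $y_c$. Given $\|y_c\|^2\le2$, its inner product with $y_c$ is a centered Gaussian of variance at most $4\omega^2/d$. It therefore violates its condition with probability at most $e^{-\theta d/32}$. There are at most $nJN$ decoys. By (12) and a union bound, the instance is regular with probability at least $0.99$.

**Step 3: a simulated transcript.** The $T$ sampled blocks are distinct with probability at least $0.995$. Fix such a sequence of blocks, and fix the randomness of the protocol. In Steps 3 and 4 we do not condition on regularity.

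Let $\mathbf e$ consist of $x_\star$ and all the vectors $e_j$ of the sampled blocks. A transcript $\pi$ lists all replies, and it determines all server messages. Let $A_{c,r}=A_{c,r}(\pi)$ be the set of data of client $c$ that produce its first $r$ replies in $\pi$. For $1\le j\le J$, let $P_{c,j}$ be the law of that client's data, given $\mathbf e$, if planting is done only in tables of index at most $j$. The clients' data are independent given $\mathbf e$, so the true transcript has law

$$P(\pi\mid\mathbf e)=\prod_cP_{c,J}(A_{c,K}).$$

Define a simulated law $\widetilde P(\pi\mid\mathbf e)$ as follows. In its round $r$, client $c$ uses a fresh independent seed to choose each possible reply with probability

$$P_{c,r}(A_{c,r})\big/P_{c,r}(A_{c,r-1}).\tag{14}$$

If the denominator vanishes, it sends a fixed string. Apart from the seed and the earlier transcript, this reply depends only on the client's own vectors $e_j$ with $j\le r$.

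For $2\le j\le J$, let $r_j=\min\{j-1,K\}$ and

$$\Lambda_{c,j}=P_{c,j}(A_{c,r_j})\big/P_{c,j-1}(A_{c,r_j}).$$

This ratio is $1$ unless $c$ owns $j$. Multiply the factors of client $c$ in the order: reply $1$, $\Lambda_{c,2}$, reply $2$, $\dots$, reply $K$, $\Lambda_{c,K+1}$, $\Lambda_{c,K+2}$. The product telescopes to $P_{c,J}(A_{c,K})$. Whenever no denominator vanishes, we thus have

$$P(\pi\mid\mathbf e)=\widetilde P(\pi\mid\mathbf e)\prod_{c,j}\Lambda_{c,j}.\tag{15}$$

Put $\delta=1/(100TJ)$ and $e^{-\Gamma}=\frac12(\delta2^{-s})^K$. Call $(\pi,\mathbf e)$ *bad* if one of the following occurs:

- (i) some reply has probability (14) below $\delta2^{-s}$;
- (ii) for some $c$ and some owned $j\ge2$, we have $P_{c,j-1}(A_{c,r_j})\ge e^{-\Gamma}$ and $\Lambda_{c,j}<1-\delta$.

Suppose that $(\pi,\mathbf e)$ is not bad. Induction along each client's product shows that every partial product is at least $(\delta2^{-s})^K(1-\delta)^J\ge e^{-\Gamma}$, and that every $\Lambda_{c,j}\ge1-\delta$. Hence (15) gives

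$$P(\pi\mid\mathbf e)\ge(1-\delta)^{TJ}\,\widetilde P(\pi\mid\mathbf e)\ge0.99\,\widetilde P(\pi\mid\mathbf e).\tag{16}$$

**Step 4: bad outcomes are rare in the simulation.** There are $2TK$ replies, each with $2^s$ possible values. So event (i) has probability at most $2TK\delta\le0.02$.

For (ii), fix a client $c$ and an owned index $j\ge2$. Let $\mathcal G$ be generated by the simulation seeds, the vectors $e_1,\dots,e_K$ of all earlier cohorts, and the vectors $e_1,\dots,e_{j-2}$ of the current cohort.

The first $r_j$ replies of $c$ involve its partner's replies only up to round $j-2$. Moreover, $c$ does not own index $j-1$. Hence both $A_{c,r_j}$ and $P_{c,j-1}$ are $\mathcal G$-measurable. Under $P_{c,j-1}$, table $j$ is an i.i.d. sample from $\nu_j$, independent of the other data. By Lemma 6, event (ii) for this pair requires $e_j$ to lie in a $\mathcal G$-measurable set of $\nu_j$-measure at most $2\Gamma/(\delta^2N)$.

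Apart from the seeds, $\mathcal G$ is generated by at most $TK$ vectors $v_k$ with $k\le K$. Each is a multiple of $x_\star$, with coefficient at most $2$, plus independent $\mathcal N(0,\omega^2I/d)$ noise. By (12),

$$x_\star\mid\mathcal G\sim\mathcal N(\bar x,\beta I/d),\qquad \bar x\sim\mathcal N(0,(1-\beta)I/d),\qquad 0\le1-\beta\le\frac1{800},\tag{17}$$

for a deterministic $\beta$. In particular, $\|\bar x\|^2\le1/400$ except with probability $e^{-d/8}$.

The vectors $g_{j-1},g_j$ of the current cohort are independent of $(\mathcal G,x_\star)$. By (13),

$$e_j\mid\mathcal G\sim\mathcal N\big(-a\bar x,\ (\omega_j^2+a^2\beta)I/d\big).$$

Apply Fact 3 with $\eta=a^2\beta/\omega_j^2\le\theta$. When $\|\bar x\|^2\le1/400$, the density of this law with respect to $\nu_j$ has second moment at most

$$\exp\big(\theta^2d+2\theta d\|\bar x\|^2\big)\le e^{\theta d/100}.$$

By Cauchy–Schwarz, event (ii) for this pair has probability at most

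$$e^{-d/8}+\Big(\frac{2\Gamma e^{\theta d/100}}{\delta^2N}\Big)^{1/2}\le e^{-d/8}+\frac{\sqrt{2\Gamma}}\delta\,e^{-\theta d/200}.$$

There are at most $TJ$ pairs. The quantities $TJ$, $\Gamma$ and $1/\delta$ are bounded by a fixed polynomial in $s\kappa$. By (12), event (ii) has total probability at most $0.01$.

**Step 5: conclusion.** The simulated output is determined by the seeds and the vectors $e_1,\dots,e_K$ of the $T$ cohorts. Given these, (17) holds again. Among balls of a given radius, the one centered at the mean has the largest mass under an isotropic Gaussian. So, in the simulation,

$$\Pr\big(\|\hat x-x_\star\|^2<\tfrac12\big)\le\Pr\big(\beta\chi^2_d<d/2\big)\le0.01 .$$

Thus, with simulated probability at least $0.96$, the outcome is not bad and the squared error is at least $1/2$. By (16), the true squared error is at least $1/2$ with probability at least $0.95$.

Now average over the protocol's randomness and the sampled blocks, and subtract the probabilities of a repeated block and of irregularity. With probability at least $0.9$, the instance is regular and the squared error is at least $1/2$. The instance is independent of the sampling and of the protocol's randomness. Hence some fixed regular instance has failure probability at least $0.9$. ∎

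### B.4 Proof of Theorem 3

**(a)** Given two functions $F_1,F_2$, assign $F_1$ to all clients in half of the strata and $F_2$ to all other clients. Every cohort objective is then $(F_1+F_2)/2$, so $\sigma=0$. Two clients holding $F_1$ and $F_2$ can simulate the protocol, each playing $b/2$ members of every cohort. After padding with idle rounds, this is a $(1,K,sb/2)$-protocol on a population of two, with $K=\lfloor\sqrt{c_0\kappa}\rfloor$. Since $b\le n$, Theorem 2 applies to it.

**(b)** It suffices to treat $d=1$. Put $a=\bar\sigma\sqrt b/\mu$ and $\delta=1/(4\sqrt{Tb})$. Draw a uniform sign $\iota$, and then draw $c_i\in\{-a,a\}$ independently with mean $\iota\delta a$. Let $f_i(x)=\frac\mu2(x-c_i)^2$. Every such instance has $\sigma^2\le\mu^2a^2/b=\bar\sigma^2$.

The protocol observes at most $Tb$ of the values $c_i$. The relative entropy between their laws under the two signs is at most

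$$Tb\,\delta\log\frac{1+\delta}{1-\delta}\le0.13 .$$

By Pinsker's inequality, $\Pr(\iota\hat x\le0)\ge0.35$. Since $x_\star=\frac1n\sum_ic_i$, Chebyshev's inequality gives

$$\Pr\big(|x_\star-\iota\delta a|>\delta a/2\big)\le\frac4{n\delta^2}\le0.1 .$$

With probability at least $1/4$, we therefore have both $|x_\star|\le3\delta a/2\le\bar\sigma/(\mu\sqrt T)$ and

$$|\hat x-x_\star|^2\ge\frac{\delta^2a^2}4=\frac{\bar\sigma^2}{64\mu^2T}.$$

Averaging over the instances that satisfy the bound on $|x_\star|$ proves the claim. ∎
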